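# Moran Basis Vectors on Irregular Maps: Implications for Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-rank models for areal data often replace the spatial random effect by a few leading eigenvectors of the Moran operator, on the understanding that these span the smooth patterns on the map. We ask what share of a smooth trend the first $q$ eigenvectors capture on an irregular map with $n$ regions. Take a square grid and open each corner into a short border, independently with probability $\theta$. On the regular maps $\theta=0$ and $\theta=1$, the share tends to one whenever $q\to\infty$. For every other $\theta$, we show that it tends to zero whenever $q=o(n)$, and that it can tend to one only if $q/n\to1$. We also find the exact rate, which beats $q$ random directions by only a logarithmic factor. The share vanishes on random Voronoi maps as well. On these maps, the Hughes–Haran model with $q=o(n)$ reproduces the non-spatial posterior mean and variance, and filtering with the leading eigenvectors removes none of the confounding bias.

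**Keywords:** Areal Data; Confounding; Dimension Reduction; Moran Operator

## 1. Introduction

A spatial random effect for areal data has one coordinate per region, which makes large maps expensive to analyze. A popular remedy is to expand the effect in a few eigenvectors of the Moran operator. Griffith (2003) used these vectors as synthetic covariates. Hughes and Haran (2013) combined them with the restricted spatial regression (RSR) model of Reich et al. (2006), and Bradley et al. (2015) carried them to multivariate spatio-temporal data.

Much has since been learned about the restriction in RSR. Khan and Calder (2022) showed that it tends to reduce the posterior variance of the regression coefficients. Zimmerman and Ver Hoef (2022) gave a frequentist critique, and Bradley (2024) identified priors under which RSR is a reparameterization of the usual model. Khan and Calder also proved that, when the prior precision is a compression of a fixed matrix, inference depends on the basis only through its span. This raises the question of what the span of the leading Moran eigenvectors contains.

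The customary answer is that it contains the smooth patterns. Khan and Calder, although critical of the basis for inference, expected it to serve well for modeling the spatial process. They also remarked that they knew of no discrete theorem connecting low-frequency eigenvectors with smoothness. The supporting evidence comes largely from regular lattices (Boots and Tiefelsdorf, 2000; Griffith, 2000). In particular, Hughes and Haran based their advice that 50 to 100 eigenvectors usually suffice on simulations on a square lattice.

In this paper, we show that the customary answer fails under an arbitrarily small density of irregularities. On a randomly perturbed grid, a smooth trend is concentrated near the mean degree in the Moran spectrum, while the leading eigenvalues are produced by small, unusually well connected patches. We determine the share of the trend that the leading eigenvectors capture, including the constant. We then treat Voronoi maps and arbitrary planar maps of bounded degree.

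Section 2 introduces the basis, the maps and related work. Section 3 states the results and their implications for regression, and Section 4 discusses their scope. Conditions are listed in Appendix A, and all proofs are in Appendix B.

## 2. Background

### 2.1 The Moran Basis

Let $A$ be the binary adjacency matrix of a connected map with $n$ regions, and let $Q=\operatorname{diag}(A\mathbf 1)-A$ be its Laplacian. The $n\times p$ design matrix $X$ has full rank and includes an intercept. Write $P^\perp$ for the projection onto $\mathcal C(X)^\perp$.

On that space, the Moran operator $P^\perp AP^\perp$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-p}$ and orthonormal eigenvectors $m_i$, with ties broken arbitrarily. Those with $\lambda_i>0$ are called attractive. With $M_q=[m_1,\dots,m_q]$, the Gaussian Hughes–Haran (HH) model is
$$Y=X\beta+M_q\delta+\epsilon,\qquad \delta\sim N\big(0,(\tau_sM_q^TQM_q)^{-1}\big),\qquad \epsilon\sim N(0,\tau_\epsilon^{-1}I).$$
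The non-spatial (NS) model omits $M_q\delta$.

Each region has a location in $[0,1]^2$. For a function $f$ on this square, $\mathbf f$ denotes its vector of values at the locations.

**Definition 1.** The *captured share* of a trend $f$ is
$$R_q^2=\|M_q^T\mathbf f\|^2/\|P^\perp\mathbf f\|^2 .$$

No prior or fitting method can explain more of the residual trend with the columns of $M_q$. For comparison, a uniformly random $q$-dimensional subspace captures $q/(n-p)$ on average.

### 2.2 Regular and Irregular Maps

**Definition 2.** The *perturbed grid* has $n=N^2$ regions $x\in\{1,\dots,N\}^2$, located at $x/N$. Horizontal and vertical neighbors are adjacent. In addition, $x$ and $x+(1,1)$ are adjacent when $\omega_x=1$, where the $\omega_x$ are independent Bernoulli$(\theta)$ variables. The *Voronoi map* consists of the Voronoi cells in $[0,1]^2$ of $n$ independent uniform locations, with cells adjacent when they share a border.

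The perturbed grid describes square counties in which some four-corner points have been opened into short borders. It is planar and connected. Its extreme cases are the square tessellation ($\theta=0$) and the hexagonal tessellation ($\theta=1$). A standard energy argument gives the following benchmark.

**Proposition 1.** *Assume A.1–A.2 on the perturbed grid, with $n$ large.*

1. *If $\theta\in\{0,1\}$, then $1-R_q^2\le Cq^{-1/2}$.*
2. *If $M_q$ is replaced by the $q$ eigenvectors of $P^\perp QP^\perp$ in $\mathcal C(X)^\perp$ with the smallest eigenvalues, then $1-R_q^2\le C/q$ for every configuration $\omega$.*

*Proof:* See Appendix B.1.

### 2.3 Localization

Outside spatial statistics, disorder is known to change the top of an adjacency spectrum. Burda et al. (2009) argued, heuristically and numerically, that the top eigenvector of a diluted lattice concentrates on the largest defect-free disc. Schaefer and Drossel (2026) compared the localization of adjacency and Laplacian eigenvectors numerically on random geometric graphs.

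The rigorous theory of Lifshitz tails counts eigenvalues near the spectral edge on a logarithmic scale (Donsker and Varadhan, 1979; Antal, 1995; Biskup and König, 2001; Kirsch and Müller, 2006). Ding and Xu (2020) proved localization in a single ball for a random walk among obstacles. We take the defect-free disc, coarse-graining and the use of rearrangement from this literature.

Counts on a logarithmic scale cannot determine a captured share to within a constant. We need the overlap between a smooth vector and all of the first $q$ eigenvectors, after projecting out $X$, and this requires ruling out clusters of nearly equal eigenvalues. For that step we adapt the antichain idea of Bourgain and Kenig (2005) to a rare event.

## 3. Consequences of Irregularity

### 3.1 Properties of the Captured Share

On the perturbed grid, all smooth trends follow one limiting curve.

**Theorem 1.** *Assume A.1–A.2 on the perturbed grid with $0<\theta<1$. There is a strictly increasing function $\Phi:[0,1)\to[0,1)$, depending only on $\theta$, with $\Phi(0)=\Phi(0+)=0$ and the following property. If $q/n\to\rho\in[0,1)$, then $R_q^2\le\Phi(\rho+)+o_P(1)$. If $\Phi$ is continuous at $\rho$, then $R_q^2\to\Phi(\rho)$ in probability.*

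*In particular, $R_q^2\to0$ whenever $q=o(n)$, and $R_q^2\to1$ is possible only if $q/n\to1$.*

*Proof:* See Appendix B.2.

Because $\Phi$ does not depend on $f$, the basis captures the same limiting share of a linear gradient as of a wave with many oscillations. Thus it does not order smooth patterns by scale.

The proof shows that the weights $(m_i^T\mathbf f)^2/\|P^\perp\mathbf f\|^2$, placed at the points $\lambda_i$, converge to a distribution $\mu$. Its mean $4+2\theta$ and variance $2\theta(1-\theta)$ are those of the degree of a region. The leading eigenvalues, however, approach $6$.

Our main result says how much of the trend reaches them. Let $j=2.4048\ldots$ be the first zero of the Bessel function $J_0$, and put $\kappa=4/j^2\approx0.69$.

**Theorem 2.** *Under the conditions of Theorem 1:*

1. *As $\rho\downarrow0$, $\Phi(\rho)\sim\kappa\rho\log(1/\rho)/\log(1/\theta)$.*
2. *If $n^\alpha\le q=o(n)$ for some $\alpha>0$, then*
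$$R_q^2=\big(1+o_P(1)\big)\,\frac{4}{j^2}\,\frac qn\,\frac{\log(n/q)}{\log(1/\theta)} .$$

*Proof:* See Appendix B.3.

The formula has a simple interpretation. The $q$ largest discs in which every corner is open contain about $V=\log(n/q)/\log(1/\theta)$ regions each. Each disc carries a Bessel-shaped bump, which captures as much of a smooth trend as $\kappa V$ individual regions would. Since $R_q^2$ increases with $q$, a fixed number of eigenvectors captures $o_P(n^{-1+\alpha})$ for every $\alpha>0$.

The failure does not depend on an underlying grid.

**Theorem 3.** *Assume A.1–A.2 on the Voronoi map. If $q=o(n)$, then $R_q^2\to0$ in probability.*

*Proof:* See Appendix B.4.

A weaker conclusion needs no random model at all.

**Theorem 4.** *Consider any planar graph with maximum degree $\Delta\ge1$, any design matrix $X$ and any $\mathbf f\notin\mathcal C(X)$. Scale $w=P^\perp\mathbf f$ so that $\|w\|^2=n$, and let $D=n^{-1}\min_t\|P^\perp(A-tI)w\|^2$. For an absolute constant $C$,*
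$$1-R_q^2\ \ge\ \frac{D}{8\Delta^2}-C\|w\|_\infty^2\Big(\frac{q+p}{n}\Big)^{1/3}.$$

*Proof:* See Appendix B.5.

Suppose that $\Delta$ and $\|w\|_\infty$ are bounded, and that $w$ is smooth in the sense that $w^TQw=o(n)$. Let $d_i$ be the degrees. Up to $o(1)$, $D$ is then the mean squared residual from regressing $(d_iw_i)$ on $w$ and $X$. Unless this residual vanishes, $o(n)$ leading eigenvectors cannot recover the trend.

### 3.2 Implications for Regression

Khan and Calder (2022) showed that the HH and NS models have the same posterior mean for $\beta$. They traced the smaller HH variance to the residual variation that the basis absorbs. On our irregular maps, a low-rank basis absorbs almost none.

**Corollary 1.** *Assume A.1–A.4 on the Voronoi map, or on the perturbed grid with $0<\theta<1$. Let the data be $Y=X\beta+\mathbf f+\epsilon$, and let $q=o(n)$. Then, in probability,*
$$\frac{\operatorname{Var}_{HH}(\beta_i\mid Y)}{\operatorname{Var}_{NS}(\beta_i\mid Y)}\to1\quad(i=1,\dots,p),\qquad \frac{\|\mathbb E(M_q\delta\mid Y)\|^2}{\|P^\perp\mathbf f\|^2}\to0 .$$

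*Proof:* See Appendix B.6.

The fitted spatial effect is therefore negligible, however strong the trend.

Eigenvector spatial filtering has a different aim. It builds $M_q$ from $X=\mathbf 1$ and includes it in a regression to adjust for a missing spatial confounder.

**Corollary 2.** *Assume A.3 on the perturbed grid with $0<\theta<1$. Let $f$ and $h$ be Lipschitz with integral zero. Let the exposure be $\mathbf x=\mathbf h+z$ and the response be $Y=\beta_0\mathbf 1+\beta\mathbf x+\mathbf f+\epsilon$. Let $\hat\beta$ be the least squares coefficient of $\mathbf x$ in the regression on $[\mathbf 1,\mathbf x,M_q]$. If $q/n\to\rho$, a continuity point of $\Phi$, then in probability*
$$\hat\beta-\beta\to\frac{(1-\Phi(\rho))\int fh}{(1-\Phi(\rho))\int h^2+(1-\rho)\sigma_z^2}.$$
*The case $\rho=0$ also holds on the Voronoi map. In either setting of Proposition 1, the limit is zero whenever $q\to\infty$ and $q/n\to\rho<1$.*

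*Proof:* See Appendix B.6.

At $\rho=0$, the displayed limit is the bias of the unadjusted regression.

## 4. Discussion

On regular lattices, the adjacency matrix and the Laplacian order patterns in essentially the same way. Hughes and Haran mentioned $P^\perp QP^\perp$ as an alternative and chose the Moran operator for ease of interpretation. Our results show that the choice matters. On the perturbed grid with $q\to\infty$ and $q=o(n)$, the Laplacian basis captures asymptotically all of a smooth trend and the Moran basis captures none. Changing the basis does not answer Khan and Calder's objections to the restriction itself.

The results are asymptotic, and the patches in Theorem 2 grow only logarithmically. They should not be read as numerical approximations for small maps such as the 48 contiguous states. The severe loss also requires $q/n$ to be small. By Cantelli's inequality applied to $\mu$, keeping all attractive eigenvectors of the perturbed grid loses at most $1/49$ of the trend in the limit, although it retains a positive fraction of the $n$ dimensions.

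We have treated binary contiguity weights and eigenvectors taken in eigenvalue order. Smooth distance kernels, as in Murakami and Griffith (2019), and eigenvectors selected using the response are not covered.

## Appendix A. Conditions

**A.1.** The columns of $X$ are the values of $p$ fixed, linearly independent Lipschitz functions on $[0,1]^2$, one of them constant.

**A.2.** The trend $f$ is a fixed Lipschitz function outside their span.

**A.3.** The vectors $\epsilon\sim N(0,\sigma^2I)$ and $z\sim N(0,\sigma_z^2I)$, with $\sigma,\sigma_z>0$, are independent of each other, of the map and of its basis.

**A.4.** The prior on $\beta$ is flat. The precisions have independent gamma priors, with fixed shape $a_\epsilon$ and scale $b_\epsilon$ for $\tau_\epsilon$.

Under A.1–A.2, we subtract from $f$ its $L^2$ projection on the covariate functions and rescale it so that $\int f^2=1$. This leaves $R_q^2$ unchanged and gives $\|P^\perp\mathbf f\|^2\sim n$ (in probability on the Voronoi map). Positive constants $c,C$ may depend on $\theta$ and these functions.

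## Appendix B. Proofs of Theorems

We repeatedly use Cauchy interlacing: $\lambda_i$ lies between the $i$th and $(i+p)$th largest eigenvalues of $A$.

We also use the cosine eigenbasis of the Laplacian of an $\ell\times\ell$ square grid. For $k\in\{0,\dots,\ell-1\}^2$, the unit eigenvector is bounded by $2/\ell$, and its eigenvalue is
$$4\sin^2\frac{\pi k_1}{2\ell}+4\sin^2\frac{\pi k_2}{2\ell}\ \ge\ \frac{4|k|^2}{\ell^2}.\tag{1}$$

### B.1 Proof of Proposition 1

The matrix $Q$ dominates the Laplacian of the square grid. At most $q$ indices $k$ have $|k|^2<q/4$. By (1), the $(q+1)$th smallest eigenvalue of $Q$, and hence of its compression to $\mathcal C(X)^\perp$, is at least $q/n$.

The vector $w=P^\perp\mathbf f$ is bounded and changes by $O(1/N)$ across each edge. Thus $w^TQw=O(1)$, which proves part 2.

For part 1, let $d\in\{4,6\}$ be the interior degree, so that $dI-A\succeq Q$. We may assume that $q$ is large. Let $T$ be diagonal with entries $\min(1,\sqrt q\,r_x/N)$, where $r_x$ is the lattice distance from $x$ to the outer ring of sites. Put
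$$v=T(w-Xb),\qquad b=(X^TTX)^{-1}X^TTw .$$
Since $T$ differs from $I$ at $O(n/\sqrt q)$ sites, $b=O(q^{-1/2})$ and $\|v-w\|^2=O(n/\sqrt q)$. Also $X^Tv=0$, and $v^T(dI-A)v=v^TQv=O(\sqrt q)$. The component of $v$ outside $\mathcal C(M_q)$ therefore has squared norm $O(\sqrt q\cdot n/q)$, as required. ∎

### B.2 Proof of Theorem 1

We identify the limiting distribution $\nu$ of the eigenvalues and the limiting distribution $\mu$ of the trend over them. We then show that $\mu$ charges every part of the spectrum.

**The two limits.** Let $A_\omega$ be the adjacency operator of the same model on $\mathbb Z^2$, and define $\nu$ by $\int g\,d\nu=\mathbb E\,g(A_\omega)_{00}$. With $T_y$ denoting the shift of configurations, the operator
$$(\mathcal AF)(\omega)=\sum_y(A_\omega)_{0y}F(T_y\omega)$$
is self-adjoint on $L^2(\mathbb P)$ by stationarity, and has norm at most 6. Let $\mu$ be its spectral measure at the constant function 1. For polynomials $g$,
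$$\int g\,d\mu=\mathbb E\sum_yg(A_\omega)_{0y}.$$
In particular, the first two moments of $\mu$ are those of the degree.

For Lipschitz $h$ and fixed $k$, we have $(A^k\mathbf h)_x=h(x/N)(A^k\mathbf 1)_x+O(1/N)$. The variables $(A^k\mathbf 1)_x$ and $(A^k)_{xx}$ are bounded and have finite range of dependence. Chebyshev's inequality and polynomial approximation give, for continuous $g$ and Lipschitz $h,h'$,
$$\frac1n\mathbf h^Tg(A)\mathbf h'\to\int g\,d\mu\int hh',\qquad \frac1n\operatorname{tr}g(A)\to\int g\,d\nu\tag{2}$$
in probability.

Since $f$ is orthogonal to the covariate functions, (2) gives $\|(I-P^\perp)A^k\mathbf f\|=o_P(\sqrt n)$. By induction, $\|(P^\perp AP^\perp)^k\mathbf f-A^k\mathbf f\|=o_P(\sqrt n)$. Hence the measure with mass $(m_i^T\mathbf f)^2/\|P^\perp\mathbf f\|^2$ at $\lambda_i$ converges weakly in probability to $\mu$. By interlacing, the empirical distribution of the $\lambda_i$ converges to $\nu$.

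Both limits are carried by $[-4,6]$. To see the lower bound, split $v^T(A+4I)v$ among unit squares, extending $v$ by zero. A square with values $a,b$ at the ends of its possible diagonal and $c,d$ at its other corners contributes
$$\Big(c+\frac{a+b}2\Big)^2+\Big(d+\frac{a+b}2\Big)^2+\frac{(a\pm b)^2}2\ge0,$$
with the plus sign when the diagonal is present.

**The measure $\nu$ has no atoms.** We follow Delyon and Souillard (1984). A solution of $A_\omega v=tv$ is determined on an $N\times N$ box $B$ by its two bottom rows and two side columns: solve for each further row from right to left. If $\Pi$ projects onto the eigenspace of $t$, then $1_B\Pi$ has rank at most $4N$. Thus
$$N^2\nu\{t\}=\mathbb E\operatorname{tr}(1_B\Pi1_B)\le4N$$
for every $N$, and $\nu\{t\}=0$.

**The support of $\mu$ is $[-4,6]$.** Expand a smooth $g$ in Chebyshev polynomials on $[-6,6]$. The coefficients decay faster than any power. The $k$th polynomial of $A_\omega$ has norm at most one and at most $(2k+1)^2$ nonzero entries per row, so its absolute row sums are at most $2k+1$. Consequently $\sum_yg(A_\omega)_{0y}$ converges absolutely, is continuous in $\omega$ for the product topology, and equals $g(\mathcal A)1$ almost surely.

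Suppose that $g$ vanishes on the support of $\mu$. Then this continuous function is zero almost surely. Since $\mathbb P$ has full support, it is zero for every $\omega$. Shifting $\omega$, and applying the same argument to $tg(t)$, we obtain
$$g(A_\omega)\mathbf 1=g(A_\omega)A_\omega\mathbf 1=0\quad\text{for every }\omega .$$

Choose $\omega$ with exactly one diagonal, and let $\xi$ be the indicator of its two endpoints. Then $(A_\omega-4I)\mathbf 1=\xi$, so $g(A_\omega)\xi=0$. The spectral measure of $A_\omega$ at $\xi$ is therefore carried by the support of $\mu$.

On vectors invariant under the point reflection exchanging the two endpoints, $A_\omega=A_0+\frac12\xi\xi^T$, where $A_0$ is the square lattice operator. The two operators thus generate the same cyclic subspace from $\xi$. On it, $A_0$ has spectrum $[-4,4]$, because the Fourier transform of $\xi$ is nonzero almost everywhere. A rank-one perturbation preserves the essential spectrum, so $[-4,4]\subset\operatorname{supp}\mu$.

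Now choose $\omega$ with exactly one diagonal missing. Then $(A_\omega-6I)\mathbf 1=-\xi$. The triangular lattice has spectrum $[-3,6]$, and the same argument gives $[-3,6]\subset\operatorname{supp}\mu$.

**Conclusion.** Put $\Phi(0)=0$, and for $0<\rho<1$ define
$$t(\rho)=\max\{t:\nu[t,6]=\rho\},\qquad\Phi(\rho)=\mu[t(\rho),6].$$
The function $t(\rho)$ is strictly decreasing with values in $(-4,6)$. Hence $\Phi$ is strictly increasing and less than one.

Let $q/n\to\rho$. If $\rho<\rho''<1$, then $\lambda_q\ge t(\rho'')$ with probability tending to one, so $R_q^2\le\Phi(\rho'')+o_P(1)$. If $0<\rho'<\rho$, choose $t<t(\rho')$ with $\nu[t,6]<\rho$. With probability tending to one, all eigenvalues above $t$ are among the first $q$, so $R_q^2\ge\Phi(\rho')-o_P(1)$.

The remaining claim, $\Phi(0+)=0$, follows from Theorem 2(1), whose proof does not use it. ∎

### B.3 Proof of Theorem 2

The proof has four stages. We first describe the eigenvectors within $E$ of the spectral edge on a torus that rarely has even one. Next we show that their eigenvalues do not cluster at the cutoff. We then transfer these facts to the large map, and finally account for $P^\perp$.

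Let $E\downarrow0$, and set
$$V=\frac{\sqrt3\,\pi j^2}{E},\quad \ell=\lceil E^{-0.45}\rceil,\quad r=\ell\lceil E^{-0.25}\rceil,\quad L=r\lceil\exp(E^{-0.8})\rceil,\quad \eta=L^{-1/4},\quad \bar E=E+3\eta .$$

#### Eigenvectors on a torus

Consider the model on $(\mathbb Z/L\mathbb Z)^2$, and let $H=6I-A$. Its eigenvalues $e_1\le e_2\le\cdots$ lie in $[0,10]$. Let $\psi>0$ be the unit eigenvector for $e_1$, and put $P_E=\mathbb P(e_1\le\bar E)$. By Perron–Frobenius, adding diagonals cannot increase $e_1$. Summing over the edges of the triangular lattice gives
$$v^THv=\sum_{xy\text{ present}}(v_x-v_y)^2+\sum_{xy\text{ absent}}(v_x^2+v_y^2).\tag{3}$$

Tile the torus by $\ell\times\ell$ blocks. Call a block *full* if $\omega_x=1$ at all its sites, and let $\Omega$ be the union of the full blocks.

By (1) and Cauchy–Schwarz, any $(v_x-v_y)^2$ within a block is at most $C\log\ell$ times the sum of squared differences over the block's grid edges. A block that is not full contains a site $y$ for which $v_y^2$ appears in the second sum of (3). Therefore
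$$\sum_{x\notin\Omega}v_x^2\le K\,v^THv,\qquad K=C\ell^2\log\ell .\tag{4}$$
Note that $KE=O(E^{0.1}\log(1/E))$. Let $\mathcal G$ be the event $|\Omega|\le(1+E^{0.01})V$.

When using Euclidean geometry, we draw the triangular lattice with equilateral triangles of unit side. Each site then accounts for area $\sqrt3/2$.

**Lemma 1.** *We have $P_E\ge\theta^{V+O(E^{-1/2})}$ and $L^2\,\mathbb P(\mathcal G^c)=o(P_E)$.*

*Proof.* Use the test function $J_0(j|x|/r_0)$ on a disc of radius $r_0$, extended by zero. If all diagonals within distance $r_0+2$ of the center are present, Riemann sums give the Rayleigh quotient $\frac32j^2r_0^{-2}(1+O(1/r_0))$. This is at most $E$ for $r_0=j\sqrt{3/(2E)}+C$. The requirement involves $V+O(E^{-1/2})$ diagonals, which proves the first claim.

A union bound gives
$$\mathbb P(|\Omega|\ge s)\le(L^2\theta^{\ell^2})^{s/\ell^2}=\theta^{s(1-O(E^{0.1}))}.\tag{5}$$
Hence $\mathbb P(\mathcal G^c)\le\theta^V\exp(-cE^{-0.99})$. The second claim follows because $\log L=O(E^{-0.8})$. ∎

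**Lemma 2.** *On $\mathcal G$, suppose that $v\ge0$, $\|v\|=1$ and $v^THv\le\bar E$. Then, uniformly in $\omega$ and $v$,*
$$|\Omega|\sim V,\qquad\Big(\sum_{x\in\Omega}v_x\Big)^2\sim\kappa V .$$

*Proof.* Put $t=E^{0.51}$ and $w=(v-t)_+$. By (4), $\|v-w\|^2\le t^2|\Omega|+K\bar E=o(1)$. Also, $w$ is positive at no more than $K\bar E/t^2=o(V)$ sites outside $\Omega$. Cauchy–Schwarz on those sites, together with $t|\Omega|=o(\sqrt V)$, gives
$$\sum_xw_x=\sum_{x\in\Omega}v_x+o(\sqrt V).$$

The support of $w$ has $O(V)=o(L)$ sites, so we can cut the torus along an empty row and column. Interpolate $w$ linearly on triangles to obtain a compactly supported function $\tilde w$ on the plane. Its support has area $a\sqrt3V/2$, where
$$a\le(1+1/\ell)^2|\Omega|/V+o(1)\le1+o(1).$$
Since $v\ge0$, (3) bounds the sum of $(w_x-w_y)^2$ over all triangular lattice edges by $\bar E$. Integrating over each triangle gives
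$$\int\tilde w=\frac{\sqrt3}2\sum_xw_x,\qquad\int\tilde w^2=\frac{\sqrt3}2\|w\|^2+O(E),\qquad\int|\nabla\tilde w|^2\le\frac{\bar E}{\sqrt3}.$$

Symmetric decreasing rearrangement preserves the first two integrals and, by the Pólya–Szegő inequality, does not increase the third. Rescale the rearranged function to the disc of area one. Its Rayleigh quotient is at most $a\pi j^2(1+o(1))$.

The first Dirichlet eigenvalue of that disc is $\pi j^2$, and it is simple. Thus $a\to1$, and the normalized function converges in $L^2$ to the first eigenfunction $\phi$. The identities $\int_0^1J_0(js)s\,ds=J_1(j)/j$ and $\int_0^1J_0(js)^2s\,ds=J_1(j)^2/2$ give $(\int\phi)^2/\int\phi^2=\kappa$. Undoing the scaling proves the lemma. ∎

By Lemma 2, $e_1\le\bar E$ forces $|\Omega|\ge(1-o(1))V$, whether or not $\mathcal G$ holds. With (5) and Lemma 1, this gives
$$\log P_E\sim V\log\theta.\tag{6}$$

**Lemma 3.** *On $\mathcal G$, $e_2>\bar E$ for small $E$. If also $e_1\le\bar E$, then $(\mathbf 1^T\psi)^2\sim\kappa V$ uniformly.*

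*Proof.* Suppose that $e_2\le\bar E$. A second eigenvector changes sign. Let $u_+$ and $u_-$ be its positive and negative parts, each scaled to unit length. Since $u_+^THu_-\le0$, the eigenvalue equation shows that $u_+$, $u_-$ and $(u_++u_-)/\sqrt2$ all satisfy the hypotheses of Lemma 2. Their sums over $\Omega$ cannot all be asymptotic to $\sqrt{\kappa V}$, so this is a contradiction.

For the second claim, it suffices to show that $\sum_{x\notin\Omega}\psi_x=o(\sqrt V)$. For any function $\phi$ vanishing on $\Omega$, (4) and the eigenvalue equation give
$$\frac{\|\phi\psi\|^2}{2K}\le(\phi\psi)^T(H-e_1I)(\phi\psi)=\sum_{xy\text{ present}}\psi_x\psi_y(\phi_x-\phi_y)^2 .$$
Let $d_x$ be the sup-norm distance from $x$ to $\Omega$ in grid coordinates. Taking $\phi=d$ gives $\|d\psi\|^2\le6K$. Next take $\phi=d^2$. Since $(d_x^2-d_y^2)^2\le4d_xd_y+1$ on edges, we obtain $\|d^2\psi\|\le CK$.

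Put $s=\ell\log^2\ell$. There are at most $2V/\ell^2$ full blocks, so
$$\#\{x:d_x\le s\}\le\frac{CVs^2}{\ell^2},\qquad\sum_{d_x>s}d_x^{-4}\le\frac{CV}{\ell^2s^2}.$$
Applying Cauchy–Schwarz separately to $0<d_x\le s$ and $d_x>s$ gives
$$\sum_{x\notin\Omega}\psi_x\le C\sqrt V\Big(\frac s\ell\sqrt{KE}+\frac K{\ell s}\Big)=o(\sqrt V).\qquad∎$$

#### No clustering at the cutoff

The next lemma uses the random chain argument of Lubell (1966).

**Lemma 4.** *Give $\{0,1\}^k$ the Bernoulli$(\theta)$ product measure. Let $\mathcal B$ be an antichain contained in an increasing set $\mathcal U$. If $k^{-1/2}\le t\le c$, then*
$$\mathbb P(\mathcal B)\le Ct\,\mathbb P(\mathcal U)+e^{-2t^2k}.$$

*Proof.* Let $b_i$ be the Binomial$(k,\theta)$ probabilities. For $i\le(\theta+2t)k$, we have $b_{i+1}/b_i\ge1-Ct$. Since $1/t\le tk$, it follows that $b_i\le Ct\sum_{i'\ge i}b_{i'}$ for $i\le(\theta+t)k$. For larger $i$, Hoeffding's inequality gives $b_i\le e^{-2t^2k}$.

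A maximal chain $\omega^0<\dots<\omega^k$ meets $\mathcal B$ at most once, and stays in $\mathcal U$ from then on. Therefore
$$\sum_ib_i1\{\omega^i\in\mathcal B\}\le Ct\sum_ib_i1\{\omega^i\in\mathcal U\}+e^{-2t^2k}.$$
Averaging over all maximal chains proves the lemma. ∎

**Lemma 5.** $\mathbb P(E-3\eta<e_1\le\bar E)=o(P_E)$.

*Proof.* Tile the torus by $r\times r$ squares $S$, each a union of blocks. Define
$$\mathcal U_S=\{e_1\le\bar E,\ S\text{ contains a full block}\},\qquad\mathcal B_S=\mathcal U_S\cap\{e_1>E-3\eta,\ \max_S\psi\ge E\}.$$
On $\mathcal G\cap\{e_1\le\bar E\}$, (4) shows that $\psi\ge1/(2\sqrt V)\ge E$ at some site of $\Omega$. So on $\mathcal G$, the event in the lemma is covered by the $\mathcal B_S$.

The eigenvalue equation gives $\psi_y\ge\psi_x/6$ for grid neighbors. On $\mathcal B_S$, it follows that $\psi\ge E6^{-2r}$ at both ends of every diagonal indexed by $S$. Adding any absent one lowers $e_1$ by at least $2E^26^{-4r}$. This exceeds $6\eta$, because $r=O(E^{-0.7})$.

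Thus, given the configuration outside $S$, the event $\mathcal B_S$ is an antichain inside the increasing event $\mathcal U_S$. Apply Lemma 4 with $k=r^2$ and $t=E^{0.15}$, and sum over $S$. On $\mathcal G$, at most $2V/\ell^2=O(E^{-0.1})$ of the $\mathcal U_S$ occur. The probability in the lemma is therefore at most
$$CE^{0.05}P_E+CL^2\,\mathbb P(\mathcal G^c)+L^2\exp(-2E^{-1.1}),$$
which is $o(P_E)$ by Lemma 1. ∎

#### Transfer to the large map

Write $\nu_E=\nu[6-E,6]$ and $\mu_E=\mu[6-E,6]$. Let $g_\pm$ be the Bernstein polynomials of degree $\lfloor L/3\rfloor$ on $[0,10]$ for the indicators of $[0,E\pm2\eta]$. They take values in $[0,1]$. By Hoeffding's inequality, each is within $\zeta=\exp(-L^{1/3})$ of its indicator at distance at least $\eta$ from the jump. In particular,
$$g_--\zeta\le1_{[0,E']}\le g_++\zeta\qquad\text{whenever }|E'-E|\le\eta.\tag{7}$$
Note that $L^2\zeta=o(P_E)$.

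Let $g$ be either polynomial. Walks of length at most $L/3$ cannot distinguish the torus from the plane. Lemmas 1, 3 and 5 therefore give
$$\int g(6-t)\,d\nu=\frac{\mathbb E\operatorname{tr}g(H)}{L^2}\sim\frac{P_E}{L^2},\qquad\int g(6-t)\,d\mu=\frac{\mathbb E\,\mathbf 1^Tg(H)\mathbf 1}{L^2}\sim\frac{\kappa VP_E}{L^2}.\tag{8}$$
Combining (6)–(8) yields
$$\nu_E\sim P_E/L^2,\qquad\log\nu_E\sim V\log\theta,\qquad\mu_E\sim\kappa V\nu_E.\tag{9}$$
Since $\nu_E>0$ for all $E>0$, the value $E=6-t(\rho)$ tends to zero with $\rho$. Substituting it in (9) proves part 1 of the theorem.

Now return to the $N\times N$ map. Put $H_n=6I-A$, which is positive definite, and let $\Pi(E)$ be its spectral projection for $[0,E]$.

**Lemma 6.** *(a) For all $n$, all small $E$ and every deterministic $v$ with $\|v\|_\infty\le1$, we have $\mathbb E\|\Pi(E)v\|^2\le ne^{-c/E}$.*

*(b) Suppose that $E\to0$, that $n\nu_E$ exceeds a fixed positive power of $n$, and that $|E'-E|\le\eta$. For a nonzero Lipschitz function $h$, in probability,*
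$$\operatorname{rank}\Pi(E')\sim n\nu_E,\qquad\|\Pi(E')\mathbf h\|^2\sim\kappa Vn\nu_E\int h^2 .$$

*Proof.* Put $\Gamma=g_\pm(H_n)$ and $u_x=\sum_y\Gamma_{xy}$. Each row of $\Gamma$ has at most $L^2$ nonzero entries.

The entry $\Gamma_{xx}$ can be computed from the principal submatrix of $H_n$ on the sites within distance $L/3$ of $x$. Even near the boundary, this submatrix has the law of a principal submatrix of $H$, whose eigenvalues are at least $e_1$. Hence $\mathbb E\Gamma_{xx}\le P_E+\zeta\le2P_E$. Since $0\preceq\Gamma\preceq I$,
$$\mathbb E|\Gamma_{xy}|\le2P_E,\qquad\mathbb Eu_x^2\le L^2\,\mathbb E(\Gamma^2)_{xx}\le2L^2P_E .$$
Thus $\mathbb E\|\Pi(E)v\|^2\le n(2L^2P_E+\zeta)$, and (6) proves (a).

In (b), (9) gives $1/E=O(\log n)$, so $L=n^{o(1)}$. Replacing $\mathbf h^T\Gamma\mathbf h$ by $\sum_xh(x/N)^2u_x$ causes an expected absolute error $O(NL^3P_E)=o(n\nu_E)$. The same bound covers discarding the sites within $L$ of the boundary, both from this sum and from $\operatorname{tr}\Gamma$.

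At the remaining sites, the means of $\Gamma_{xx}$ and $u_x$ are given by (8). Terms more than $L$ apart are independent, so both sums have variance $O(nL^4P_E)=o((n\nu_E)^2)$. Chebyshev's inequality and (7) complete the proof. ∎

#### Projecting out the covariates

Let $\gamma=\kappa(q/n)\log(n/q)/\log(1/\theta)$, $b=\mathbf f/\sqrt n$ and $U=X(X^TX)^{-1/2}$. We must show that $\|M_q^Tb\|^2\sim\gamma$ in probability.

Fix $\varepsilon\in(0,1/2)$, and choose $E_\pm$ with $n\nu_{E_\pm}=(1\pm\varepsilon)q$. Let $\eta_\pm$ be the corresponding values of $\eta$, and put $\Pi_\pm=\Pi(E_\pm)$. By (9) and Lemma 6,
$$\|\Pi_\pm b\|^2=(1\pm\varepsilon+o_P(1))\gamma,\qquad\|\Pi_\pm U\|_F^2=O_P(\gamma),\qquad\gamma/\eta_\pm^2\to0.\tag{10}$$
Write $\tilde e_i=6-\lambda_i$. By Lemma 6 and interlacing, with probability tending to one,
$$\tilde e_q\le E_+-\eta_+,\qquad\tilde e_{q+1}\ge E_-+\eta_- .$$
The Moran eigenvectors satisfy
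$$(H_n-\tilde e_iI)m_i=Uc_i,\qquad c_i=U^TH_nm_i,\qquad\sum_i\|c_i\|^2\le100p.\tag{11}$$

*The vector $\Pi_-b$ is almost entirely captured.* For $i>q$, apply $\Pi_-$ to (11) and invert on its range. This gives $\|\Pi_-m_i\|\le\|\Pi_-U\|\|c_i\|/\eta_-$. By (10), $\sum_{i>q}(m_i^T\Pi_-b)^2=o_P(\gamma)$. Also $\|U^T\Pi_-b\|^2=O_P(\gamma^2)$. Hence
$$\|M_q^T\Pi_-b\|^2=(1-\varepsilon+o_P(1))\gamma.\tag{12}$$

*The vector $(I-\Pi_+)b$ contributes negligibly.* For $i\le q$, let $Z_i=\phi_i(H_n)$, where $\phi_i(s)=1/(s-\tilde e_i)$ for $s>E_+$ and $\phi_i(s)=0$ otherwise. By (11) and $U^Tm_i=0$,
$$(I-\Pi_+)m_i=Z_iUc_i,\qquad U^TZ_iUc_i=-U^T\Pi_+m_i .$$
With probability tending to one, $U^TZ_iU\succeq\frac1{10}U^T(I-\Pi_+)U\succeq\frac1{20}I$ for all $i\le q$. Then $\sum_{i\le q}\|c_i\|^2\le400\|\Pi_+U\|_F^2$, and so
$$\|M_q^T(I-\Pi_+)b\|^2\le O_P(\gamma)\max_{i\le q}\|U^TZ_ib\|^2.\tag{13}$$

To bound the maximum, fix a small $a>0$ and let $k_a(s)=1/\max(s,a)$. By (2), $U^Tk_a(H_n)b\to0$ in probability. Once $2E_+<a$, we have for all $i\le q$ and $s>0$
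$$|\phi_i(s)-k_a(s)|\le W(s):=\frac{1\{s\le2E_+\}}{\eta_+}+\frac{2\cdot1\{s\le a\}}s+\frac{2E_+}{a^2}.$$
If $v$ is $b$ or a column of $U$, then $\|v\|_\infty\le C/\sqrt n$. Lemma 6(a) and integration by parts give $\mathbb E\,v^TW(H_n)v\le Ca+o(1)$. For each column $u$ of $U$, Cauchy–Schwarz gives
$$|u^T(\phi_i-k_a)(H_n)b|^2\le\big(u^TW(H_n)u\big)\big(b^TW(H_n)b\big).$$
Letting $n\to\infty$ and then $a\to0$ shows that the maximum in (13) is $o_P(1)$.

Finally, $\|(\Pi_+-\Pi_-)b\|^2=(2\varepsilon+o_P(1))\gamma$ by (10). Together with (12) and (13), this gives
$$\big|\gamma^{-1/2}\|M_q^Tb\|-\sqrt{1-\varepsilon}\big|\le\sqrt{2\varepsilon}+o_P(1).$$
Since $\varepsilon$ is arbitrary, part 2 follows. ∎

### B.4 Proof of Theorem 3

The vector $w=P^\perp\mathbf f$ has $\|w\|_\infty=O_P(1)$. When $\lambda_q>0$,
$$\lambda_q^2\|M_q^Tw\|^2\le\|Aw\|^2\le\|w\|_\infty^2\sum_id_i^2,$$
where the $d_i$ are the degrees. It suffices to show that $\mathbb Ed_i^2=O(1)$ and that $\lambda_q\to\infty$ in probability.

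**Degrees.** Let $s_i$ be the locations. Suppose that regions $k$ and $l$, possibly equal, are both adjacent to $i$, and put $r=\frac12\max(|s_k-s_i|,|s_l-s_i|)$. There is then an empty open disc of radius at least $r$, centered in the unit square, with $s_i$ on its boundary. Shrink it toward $s_i$ until its radius is $r$.

Partition the unit square into equal squares with side between $r/3$ and $r/2$. The square containing the disc's center is empty, and it is one of boundedly many within distance $r$ of $s_i$. Given $s_i,s_k,s_l$, this has probability at most $Ce^{-cnr^2}$. Integration gives $O(n^{-2})$ for $k\ne l$ and $O(n^{-1})$ for $k=l$. Summing over $k$ and $l$ gives $\mathbb Ed_i^2=O(1)$.

**Eigenvalues.** Fix $k\ge3$, and partition the unit square into $\lfloor\sqrt n\rfloor^2$ equal squares. Call a square *starred* if it contains exactly $k+1$ locations: one near its center, and one near each vertex of a concentric regular $k$-gon whose radius is a tenth of the side. Take the tolerance to be a sufficiently small multiple of the side, depending only on $k$. The central region is then adjacent to the other $k$, whatever happens outside the square.

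The probability of being starred has a positive limit, and any two squares are asymptotically independent. By Chebyshev's inequality, at least $c_kn$ squares are starred with probability tending to one.

Contract each star and five-color the resulting planar graph. This selects at least $c_kn/5$ stars with no edges between them. Each supports a vector with Rayleigh quotient at least $\sqrt k$, so $A$ has at least $c_kn/5$ eigenvalues that are at least $\sqrt k$. Since $q=o(n)$, interlacing gives $\lambda_q\ge\sqrt k$ with probability tending to one. ∎

### B.5 Proof of Theorem 4

For any $K\ge1$, one can delete at most $Cn/\sqrt K$ vertices from a planar graph so that every remaining component has at most $K$ vertices (Lipton and Tarjan, 1980).

Fewer than $q+p$ of these components have largest eigenvalue above $\lambda_q$. Otherwise, the span of their top eigenvectors would meet $\mathcal C(X)^\perp$ in a space of dimension at least $q$ on which every Rayleigh quotient exceeds $\lambda_q$. Delete those components too. With $K=(n/(q+p))^{2/3}$, the total fraction $\sigma$ of deleted vertices is at most $C((q+p)/n)^{1/3}$.

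The matrix $A-\lambda_qI$ is negative semidefinite on the remaining vertices. With $\alpha_i=(m_i^Tw)^2/n$, it follows that
$$\sum_i\alpha_i(\lambda_i-\lambda_q)=\frac1nw^T(A-\lambda_qI)w\le3\Delta\|w\|_\infty^2\sigma .$$
The negative terms on the left have total size at most $2\Delta(1-R_q^2)$. Hence
$$D\le\sum_i\alpha_i(\lambda_i-\lambda_q)^2\le2\Delta\sum_i\alpha_i|\lambda_i-\lambda_q|\le8\Delta^2(1-R_q^2)+6\Delta^2\|w\|_\infty^2\sigma .\qquad∎$$

### B.6 Proofs of Corollaries 1 and 2

**Corollary 1.** In both models, $\operatorname{Var}(\beta\mid Y)=(X^TX)^{-1}\mathbb E(\tau_\epsilon^{-1}\mid Y)$ (Khan and Calder, 2022, Theorem 1). Put $k=2a_\epsilon+n-p-2$ and $S=2/b_\epsilon+\|P^\perp Y\|^2$. In the NS model, the expectation is $S/k$.

In the HH model, let $v=\mathbb E(\tau_\epsilon^{-1}\mid Y,\tau_s)$. Integrating out $\beta$ and conditioning on $\delta$ gives
$$kv=S-\|M_q^TY\|^2+\mathbb E\big(\|M_q^TY-\delta\|^2\mid Y,\tau_s\big).$$
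This is finite, since the posterior density of $\delta$ given $\tau_s$ is a Gaussian density times a bounded function.

Given both precisions, $\delta$ has mean $BM_q^TY$ and covariance $B/\tau_\epsilon$, where $B=(I+\tau_sM_q^TQM_q/\tau_\epsilon)^{-1}$ satisfies $0\preceq B\preceq I$. The last expectation therefore lies between $0$ and $\|M_q^TY\|^2+qv$. Solving for $v$ and averaging over $\tau_s$ gives, for $q<k$,
$$1-\frac{\|M_q^TY\|^2}{S}\le\frac{\operatorname{Var}_{HH}(\beta_i\mid Y)}{\operatorname{Var}_{NS}(\beta_i\mid Y)}\le\frac k{k-q}.$$
Also $\|\mathbb E(M_q\delta\mid Y)\|\le\|M_q^TY\|$.

Now $\|M_q^TY\|^2\le2\|M_q^T\mathbf f\|^2+2\|M_q^T\epsilon\|^2=o_P(n)$ by Theorems 1 and 3. Since $S/n$ has a positive limit, both claims follow. ∎

**Corollary 2.** Let $T=P^\perp-M_qM_q^T$, a projection of rank $n-1-q$. Then
$$\hat\beta-\beta=\frac{(\mathbf h+z)^TT(\mathbf f+\epsilon)}{(\mathbf h+z)^TT(\mathbf h+z)} .$$
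Theorem 1, applied to $h$ and $f\pm h$, gives
$$\frac1n\mathbf h^TT\mathbf f\to(1-\Phi(\rho))\int fh,\qquad\frac1n\mathbf h^TT\mathbf h\to(1-\Phi(\rho))\int h^2 .$$
Also $z^TTz/n\to(1-\rho)\sigma_z^2$. Every other term has mean zero and variance $O(n)$ given the map and basis, which proves the formula. The remaining cases follow in the same way from Theorem 3 and Proposition 1. ∎
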